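\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\B}{\mathbb B}
\newcommand{\Y}{\mathscr Y}
\newcommand{\ee}{{\bf e}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{\sc Necessary and sufficient conditions for Edgeworth's conjecture with public goods, infinitely many commodities and bounded rates of substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the core of a large economy with public projects is competitive. Projects form an abstract set, a blocking coalition pays the full cost of its project, and private commodities lie in a Banach lattice. Preferences need not be convex. We assume bounded rates of substitution, essential private goods, affordable projects, and either a separable lattice or countably many orderings of private bundles for each project. In an atomless economy, we show that a splitting condition on endowments is necessary and sufficient for the core to coincide, for all projects and preferences, with the set of virtual cost share equilibria, in which rejected projects carry an arbitrarily small markup. Every endowment with a given quasi-interior mean satisfies the condition if and only if that mean is an interior point of the positive cone or the space of agents is saturated. Otherwise the condition fails generically. For finite economies in $\ell^r$, $1\le r<\infty$, with i.i.d.\ endowments bounded by a multiple of their mean, the core converges uniformly over projects and over preferences with common substitution bounds if and only if the commodities form a Glivenko--Cantelli class.
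\end{abstract}

\section{Introduction}

This paper asks when coalitional bargaining in a large economy with public goods and infinitely many private commodities leads to an outcome that can be decentralized by prices and cost shares. We work in the model of Mas-Colell (1980), where public projects form a set with no linear or order structure, and we use the veto of Foley (1970), under which a coalition must finance its project alone.

Muench (1972) showed that a continuum of agents does not reduce the Foley core to the Lindahl allocations. Mas-Colell (1980) found that, with one private good, the core is exactly the set of equilibria with nonnegative personalized payments; see also Weber and Wiesmeth (1991). Diamantaras and Gilles (1996) extended these cost share equilibria to several private goods, and showed that the equivalence then fails in finite economies. Later work recovered it by changing the veto. A contribution measure $\sigma$ prescribes the fraction of the cost that each coalition pays, and the resulting $\sigma$-core is matched with the equilibria whose cost shares are given by $\sigma$. This is the approach of Gilles and Diamantaras (1998), Graziano and Romaniello (2012), and Basile et al.\ (2016).

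Infinite horizons and uncertainty call for infinitely many private commodities, which were introduced into this model by De Simone and Graziano (2004). Our point of departure is Bhowmik (2025), who proves $\sigma$-core equivalence in Banach lattices and, under properness, reaches the same conclusion whether or not the positive cone has an interior point. His economies have finitely many types of agents, and his allocations treat agents of one type equally. For exchange economies in separable lattices, heterogeneity is known to be harmless once rates of substitution are suitably bounded; see Zame (1986), Rustichini and Yannelis (1991), and Podczeck (2003). One might expect the same with public projects. We show that this is false, and we identify exactly how much heterogeneity of endowments is allowed.

The reason is that a project needs specified inputs. Consumers can be compensated for a shortage of a commodity that has little total value, but a coalition that is short of such a commodity cannot build the project at all. A coalition must therefore reproduce a prescribed share of the resources in every commodity at once.

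Our first main contribution is a characterization of core equivalence in atomless economies. Call an endowment \emph{splittable} if, for each fraction $\theta$, every coalition has a subcoalition of relative size $\theta$ that owns at least the fraction $\theta$ of each of its commodities, up to arbitrarily small errors. Theorem \ref{thm:main} shows that the core equals the set of \emph{virtual} cost share equilibria, for all projects and preferences satisfying our standing assumptions, if and only if the endowment is splittable. In a virtual equilibrium, optimization, market clearing and the financing of the chosen project are exact, while the costs of rejected projects are marked up by an arbitrarily small amount. No contribution measure is involved. Necessity already holds with two projects and two linear utility functions. The markup can be removed when the mean endowment is interior and only countably many projects are costless (Corollary \ref{cor:exact}), but not in general (Remark \ref{rem:virtual}).

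Two companion results show how restrictive the condition is. For a quasi-interior mean, equivalence holds for all endowments if and only if the mean is interior or the space of agents is saturated (Corollary \ref{cor:spaces}). If such a mean is not interior and the agents form the Lebesgue interval, then for a generic endowment only the grand coalition owns a uniformly positive fraction of all commodities. When every project requires such a fraction, the core is the entire set of Pareto optima, and so is every $\sigma$-core that charges each coalition a positive share (Corollary \ref{cor:grand}).

Our second main contribution concerns Edgeworth's conjecture for large finite economies. Endowments in $\ell^r$, $1\le r<\infty$, are drawn independently from one distribution and are bounded by a multiple of its mean. We measure the distance from equilibrium by an average budget deviation, as in Anderson (1978). Theorem \ref{thm:finite} shows that the largest deviation of a core allocation, over all projects and all preferences with given substitution bounds, tends to zero if and only if the strong law of large numbers holds uniformly across commodities. Otherwise it stays above a positive constant. For example, convergence fails when agents receive i.i.d.\ income shocks over an infinite horizon, although it holds for the same endowments if projects are costless. Thus the obstruction is not peculiar to the continuum model.

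These failures differ from those of Tourky and Yannelis (2001), Podczeck (2003), and Greinecker and Podczeck (2016), which rest on nonseparability, and from the thin markets of Ostroy and Zame (1994). Ours occur in $\ell^1$, with identical linear preferences over private goods, and with every agent holding between one half and three halves of the mean of each commodity. Anderson and Zame (1997) showed that convergence can fail in $L^1$ even without public goods, which is why our finite economies are set in sequence spaces. Khan and Sagara (2021) showed that saturation is sufficient for the core of an exchange economy to equal its fuzzy core.

Our assumptions and those of Bhowmik (2025) are not nested. We bound rates of substitution uniformly, but we drop convexity, equal treatment, and the requirement that the utilities of a feasible allocation be attainable under every project. We do not address the existence of equilibria.

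Section \ref{sec:model} describes the model and states the basic lemmas. Section \ref{sec:cont} treats atomless economies, and Section \ref{sec:fin} treats finite ones. Section \ref{sec:app} proves three of the lemmas.

\section{Description of Model}\label{sec:model}

The agents form a complete probability space $(T,\mathscr T,\mu)$, so that all aggregates are per capita. A {\bf coalition} is a measurable set of positive measure. The private commodity space is a Banach lattice $\B$ whose dual $\B^*$ contains a strictly positive element. Vector integrals are Bochner integrals. They are taken over $T$ and with respect to $\mu$ unless otherwise indicated. An {\bf endowment} is an integrable function $e:T\to\B_+$ whose mean $\ee:=\int e$ is nonzero. We write $e[S]:=\int_S e$.

For $\omega\in\B_+\setminus\{0\}$, let $L(\omega)$ be the principal ideal generated by $\omega$, with the norm $\|x\|_\omega:=\inf\{\lambda>0:|x|\le\lambda\omega\}$. By Kakutani's theorem, it is lattice isometric to a space $C(\Omega)$ with $\Omega$ compact, and $\omega$ corresponds to the constant $1$. If $\omega$ is quasi-interior, then $L(\omega)$ is closed in $\B$ exactly when $\omega\in{\rm int}\,\B_+$.

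There is a nonempty set $\Y$ of {\bf public projects} with a {\bf cost function} $c:\Y\to\B_+$. Agent $t$ has a utility function $u_t:\B_+\times\Y\to\mathbb R$. A {\bf feasible allocation} is a pair $(f,y)$, with $f:T\to\B_+$ integrable and $y\in\Y$, such that $\int f+c(y)=\ee$. When such an allocation is fixed, we put
\[
P(t,z):=\{x\in\B_+:u_t(x,z)>u_t(f(t),y)\}.
\]

\begin{definition}\label{def:economy}
These data form an {\bf economy} if the following conditions hold.
\begin{itemize}
\item[(A1)] {\bf Continuity and measurability}: $u_t(x,z)$ is norm continuous in $x$ and measurable in $t$.
\item[(A2)] {\bf Bounded substitution}: There are strictly positive $\alpha\le\beta$ in $\B^*$ such that, for all $t$ and $z$, we have $u_t(x-w+v,z)>u_t(x,z)$ whenever $x,v,w\in\B_+$, $w\le x$ and $\alpha\cdot v>\beta\cdot w$.
\item[(A3)] {\bf Essentiality}: $u_t(x,y)\ge u_t(0,z)$ for all $t,x,y,z$. Moreover, for every feasible allocation and every $z$, there is an integrable $h:T\to\B_+$ with $h(t)\in P(t,z)$ a.e.
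\item[(A4)] {\bf Affordability}: For each $z$ there is $\eta(z)\in(0,1)$ with $c(z)\le(1-\eta(z))\ee$.
\item[(A5)] {\bf Countability}: Either $\B$ is separable or, for each $z$, the functions $u_t(\cdot,z)$, $t\in T$, represent only countably many orderings of $\B_+$.
\end{itemize}
\end{definition}

Conditions of the form (A2) go back to Zame (1986), and (A2) implies strong monotonicity. The function $h$ in (A3) need not be feasible. When $\ee$ is interior, (A4) says that $\ee-c(z)$ is interior.

\begin{definition}
A coalition $S$ {\bf blocks} a feasible allocation $(f,y)$ if there are a project $z$ and an integrable $g:S\to\B_+$ such that $g(t)\in P(t,z)$ a.e.\ on $S$ and $\int_S g+c(z)=e[S]$. The {\bf core} is the set of feasible allocations that no coalition blocks. A feasible allocation is {\bf Pareto optimal} if $T$ does not block it. Given probability measures $\sigma(\cdot,z)\ll\mu$, the {\bf $\sigma$-core} is defined in the same way with $\sigma(S,z)c(z)$ in place of $c(z)$.
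\end{definition}

A {\bf price system} is a function $\pi:\Y\to\B^*_+$. A {\bf cost distribution function} is a function $\rho:T\times\Y\to\mathbb R_+$ with $\int\rho(\cdot,z)=1$ for every $z$. Given $b:\Y\to L(\ee)_+$, we say that $(\pi,\rho)$ {\bf supports} $(f,y)$ {\bf at the costs} $b$ if, for all $t$ outside one null set,
\begin{equation}\label{eq:support}
\pi(z)\cdot x+\rho(t,z)\,\pi(z)\cdot b(z)>\pi(z)\cdot e(t)\quad\text{for all }z\in\Y\text{ and }x\in P(t,z).
\end{equation}

\begin{definition}
A feasible allocation $(f,y)$ is a {\bf cost share equilibrium} if some pair $(\pi,\rho)$ supports it at the costs $c$ and satisfies
\begin{equation}\label{eq:budget}
\pi(y)\cdot f(t)+\rho(t,y)\,\pi(y)\cdot c(y)\le\pi(y)\cdot e(t)\quad\text{a.e.}
\end{equation}
It is a {\bf virtual cost share equilibrium} if, for every $\eps>0$, the same is true with $c(z)$ replaced by $c(z)+\eps\ee$ for all $z\ne y$. The {\bf gap} of $(f,y)$ is the infimum of those $\eps>0$ for which it is supported at the costs $c+\eps\ee$.
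\end{definition}

Raising costs preserves \eqref{eq:support}, so both kinds of equilibria have gap zero. To interpret a positive gap, suppose that $(f,y)$ is supported at the costs $b=c+\eps\ee$. No agent can afford a preferred choice. By monotonicity, the excess expenditure $\pi(y)\cdot(f(t)+\rho(t,y)b(y)-e(t))$ is nonnegative a.e., and by feasibility its average is the fraction $\eps$ of mean wealth.

\medskip
We now set up the tools used for both atomless and finite economies. Fix a feasible allocation $(f,y)$ and a project $z$. At prices $p\in\B^*_+$, the {\bf willingness to pay} of agent $t$ for $z$ is
\[
W_p(t):=\sup\{(p\cdot e(t)-p\cdot x)^+:x\in P(t,z)\},\qquad\sup\emptyset:=0.
\]
A {\bf plan} for $z$ is a finite family of pairs $(\gamma_j,g_j)$, with $\gamma_j:T\to[0,1]$ measurable and $g_j:T\to\B_+$ integrable, such that $\sum_j\gamma_j\le1$ and $g_j(t)\in P(t,z)$ a.e.\ on $\{\gamma_j>0\}$. Its {\bf weight} and its {\bf surplus} are
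\[
\gamma:=\sum_j\gamma_j\qquad\text{and}\qquad s:=\sum_j\int\gamma_j(e-g_j).
\]
The weight is a fuzzy coalition in the sense of Aubin (1979). We form convex combinations of plans by scaling the $\gamma_j$ and joining the families. In particular, the set of surpluses is convex. By (A2) and (A3), for each $v\in\B_+\setminus\{0\}$,
\begin{equation}\label{eq:comp}
M_v(t)v\in P(t,z)\ \text{ a.e.},\quad\text{where }M_v(t):=1+\frac{\beta\cdot h(t)}{\alpha\cdot v}\text{ is integrable}.
\end{equation}
Finally, define
\[
\varphi(\xi):=\alpha\cdot\xi^+-\beta\cdot\xi^-=\alpha\cdot\xi-(\beta-\alpha)\cdot\xi^-,\qquad\xi\in\B.
\]
This function is continuous, concave, increasing and positively homogeneous, and $\varphi(v-w)\ge\alpha\cdot v-\beta\cdot w$ for $v,w\in\B_+$.

\begin{lemma}\label{lem:value}
For every $p\in\B^*_+$, the function $W_p$ is integrable, and $\int W_p$ is the supremum of $p\cdot s$ over the surpluses $s$ of plans for $z$.
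\end{lemma}

\begin{lemma}\label{lem:dual}
Let $b\in\B_+$, and suppose that no $p\in\B^*_+$ satisfies $\int W_p<p\cdot b$. Then for every $\delta>0$ there are a plan for $z$ and a vector $\zeta\in\B_+$ such that
\[
\int\gamma e\ge b,\qquad s\ge b-\zeta,\qquad\beta\cdot\zeta\le\delta.
\]
\end{lemma}

\begin{lemma}\label{lem:block}
Let $S$ be a coalition, and let $g:S\to\B_+$ be integrable with $g(t)\in P(t,z)$ a.e. If $e[S]\ge c(z)$ and $\varphi\big(\int_S(e-g)-c(z)\big)>0$, then $S$ blocks $(f,y)$.
\end{lemma}

These three lemmas are proved in the Appendix. Of the two conditions in Lemma \ref{lem:block}, the second survives small errors in norm, while the first need not.

\begin{lemma}\label{lem:shares}
{\rm (i)} If $(\pi,\rho)$ supports $(f,y)$ at the costs $b$, then $p:=\pi(z)$ satisfies $p\cdot\ee>0$, and $p\cdot s\le\int W_p\le p\cdot b(z)$ for every surplus $s$ of a plan for $z$.

{\rm (ii)} If $p\in\B^*_+$ and $\int W_p<p\cdot b(z)$, then the inequality in \eqref{eq:support} holds at $z$ for every $t$, with $\pi(z):=p$ and
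\begin{equation}\label{eq:rho}
\rho(t,z):=\frac{W_p(t)+p\cdot b(z)-\int W_p}{p\cdot b(z)}.
\end{equation}
\end{lemma}

\begin{proof}
(i) If $p\cdot\ee=0$, then $p\cdot b(z)=0$, and the bundle $M_{\ee}(t)\ee$ violates \eqref{eq:support}. Next, \eqref{eq:support} gives $W_p\le\rho(\cdot,z)\,p\cdot b(z)$ a.e. Integrate and use Lemma \ref{lem:value}.

(ii) The function \eqref{eq:rho} is positive, has integral one, and satisfies $\rho(t,z)\,p\cdot b(z)>W_p(t)$ for every $t$.
\end{proof}

\begin{proposition}\label{prop:incore}
A feasible allocation with gap zero belongs to the core.
\end{proposition}

\begin{proof}
Suppose that $S$ blocks it via $(g,z)$. By (A3), $g\ne0$ a.e.\ on $S$. By continuity, there are $\delta\in(0,1)$ and a coalition $S'\subseteq S$ on which $(1-\delta)g(t)\in P(t,z)$. Hence some plan has surplus $c(z)+v$, where $v:=\delta\int_{S'}g\ne0$. By \eqref{eq:comp}, another plan has surplus $\ee-Mv$, where $M:=\int M_v$.

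Let the allocation be supported at the costs $c+\eps\ee$, and scale $p:=\pi(z)$ so that $p\cdot\ee=1$. Applied to the two plans, Lemma \ref{lem:shares}(i) gives $p\cdot v\le\eps$ and $1-M\,p\cdot v\le1-\eta(z)+\eps$. Thus $\eps\ge\eta(z)/(1+M)$, and the gap is positive.
\end{proof}

All our necessity proofs use economies of one simple form. Let $q\in\B^*$ be strictly positive, let $a:T\to(0,\infty)$ be a simple function, and let $0\le\bar c\le(1-\eta)\ee$ for some $\eta\in(0,1)$. The {\bf test economy} $\mathscr E(q,a,\bar c)$ has $\Y=\{y,z\}$ and
\[
c(y)=0,\qquad c(z)=\bar c,\qquad u_t(x,y)=q\cdot x,\qquad u_t(x,z)=\frac{q\cdot x}{a(t)}.
\]
It satisfies (A1)--(A5) for any strictly positive $\alpha\le q\le\beta$, and $(e,y)$ is a feasible allocation. For measurable $\gamma:T\to[0,1]$, put
\[
V(\gamma):=\int\gamma(1-a)\,q\cdot e-q\cdot\bar c.
\]

\begin{lemma}\label{lem:test}
In $\mathscr E(q,a,\bar c)$, the following statements hold.
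\begin{itemize}
\item[{\rm (i)}] If $S$ blocks $(e,y)$, then $e[S]\ge\bar c$ and $V(1_S)>0$.
\item[{\rm (ii)}] If $\eps>0$, $\int\gamma e\ge\bar c+\eps\ee$ and $V(\gamma)>\eps\,q\cdot\ee$, then the gap of $(e,y)$ is at least $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Blocking with $y$ would require $q\cdot g>q\cdot e$ a.e.\ on $S$ and $\int_Sg=e[S]$, which is impossible. Blocking with $z$ requires $q\cdot g>a\,q\cdot e$ a.e.\ on $S$ and $\int_Sg=e[S]-\bar c$, which gives both assertions.

(ii) The vector $x:=\int\gamma e-\bar c-\eps\ee$ belongs to $\B_+$, and $q\cdot x>\int\gamma a\,q\cdot e$. Choose $\kappa>0$ with $\int\gamma(a\,q\cdot e+\kappa)=q\cdot x$, and put
\[
g(t):=\frac{a(t)\,q\cdot e(t)+\kappa}{q\cdot x}\,x\in P(t,z).
\]
The plan $(\gamma,g)$ has surplus $\bar c+\eps\ee$. Lemma \ref{lem:shares}(i) therefore excludes support at the costs $c+\eps'\ee$ for $\eps'<\eps$.
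\end{proof}

\section{A Heterogeneous Continuum Economy}\label{sec:cont}

Throughout this section, $\mu$ is atomless. We first characterize the endowments for which core equivalence holds, and then determine how common they are.

\subsection{Equivalence Theorem}

\begin{definition}
An endowment $e$ is {\bf splittable} if, for every coalition $A$, every $\theta\in(0,1)$ and every $\eps>0$, there is a measurable set $S\subseteq A$ such that
\begin{equation}\label{eq:split}
\mu(S)\le\theta\mu(A)+\eps\qquad\text{and}\qquad e[S]\ge\theta e[A]-\eps\ee.
\end{equation}
\end{definition}

This is a one-sided Lyapunov property in which the error is measured in the order of $\B$. With the error measured in norm, it would hold for every endowment (Uhl (1969)).

\begin{theorem}\label{thm:main}
Let $e$ be an endowment on an atomless space. For economies satisfying {\rm (A1)--(A5)}, the following statements are equivalent.
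\begin{itemize}
\item[{\rm (a)}] The endowment $e$ is splittable.
\item[{\rm (b)}] In every economy with endowment $e$, the core is the set of virtual cost share equilibria.
\item[{\rm (c)}] In every test economy with endowment $e$ in which $a$ takes two values, each core allocation has gap zero.
\end{itemize}
\end{theorem}

\begin{proof}
It is clear that (b) implies (c).

\medskip\noindent
(a) $\Longrightarrow$ (b). Virtual cost share equilibria lie in the core by Proposition \ref{prop:incore}. Conversely, let $(f,y)$ be a core allocation.

\medskip\noindent
{\bf Claim 1.} \emph{If a plan for $z$ satisfies $\int\gamma e\ge c(z)+\eps\ee$ for some $\eps>0$, then $\varphi(s-c(z))\le0$.}

Suppose that $\varphi(s-c(z))>0$. Approximating each $\gamma_j$ uniformly from below and decreasing $\eps$, we may assume that the $\gamma_j$ are simple. Let $\delta>0$. Partition $T$, up to a null set, into coalitions $A_1,\dots,A_N$ such that $\gamma_j$ has a constant value $\gamma_{jl}$ on $A_l$ and, for suitable vectors $x_{jl}$,
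\[
\sum_{j,l}\int_{A_l}\|e-g_j-x_{jl}\|\le\delta.
\]
Put $\theta_l:=\sum_j\gamma_{jl}$ and let $\tau>0$. By \eqref{eq:split}, enlarging the sets if necessary, we find $S_l\subseteq A_l$ with
\[
0\le\mu(S_l)-\theta_l\mu(A_l)\le\tau,\qquad e[S_l]\ge\theta_le[A_l]-\tau\ee.
\]
Here we take $S_l=\emptyset$ if $\theta_l=0$, and $S_l=A_l$ if $\theta_l=1$. When $\theta_l>0$, divide $S_l$ into sets $S_{jl}$ of measure $\gamma_{jl}\mu(S_l)/\theta_l$. Put $S:=\bigcup_lS_l$ and $g:=g_j$ on $S_{jl}$. Then $g(t)\in P(t,z)$ a.e.\ on $S$, and
\[
e[S]\ge c(z)+(\eps-N\tau)\ee,\qquad\Big\|\int_S(e-g)-s\Big\|\le2\delta+\tau\sum_{j,l}\|x_{jl}\|.
\]
If first $\delta$ and then $\tau$ are chosen small, $S$ is a coalition and blocks by Lemma \ref{lem:block}. This is a contradiction.

\medskip\noindent
{\bf Claim 2.} \emph{For every project $z$ and every $\eps>0$, some $p\in\B^*_+$ satisfies $\int W_p<p\cdot(c(z)+\eps\ee)$.}

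Otherwise, apply Lemma \ref{lem:dual} with $b=c(z)+\eps\ee$ and $\delta<\eps\,\alpha\cdot\ee$. The resulting plan has $\int\gamma e\ge b$ and $\varphi(s-c(z))\ge\eps\,\alpha\cdot\ee-\delta>0$, contrary to Claim 1.

\medskip\noindent
{\bf Claim 3.} \emph{There are $\pi(y)$ and $\rho(\cdot,y)$ for which \eqref{eq:budget} holds, and the inequality in \eqref{eq:support} holds at $y$ a.e.\ with $b(y)=c(y)$.}

Take any plan for $y$, with surplus $s$, and put $\lambda:=\eta(y)/2$. Multiply its functions $\gamma_j$ by $\lambda$ and append the pair $(1-\lambda,f+\delta\ee)$, where $\delta>0$. The new weight $\gamma$ satisfies $\int\gamma e\ge(1-\lambda)\ee\ge c(y)+\lambda\ee$. By Claim 1,
\[
\varphi\big(\lambda(s-c(y))-(1-\lambda)\delta\ee\big)\le0.
\]
Letting $\delta\to0$ gives $\varphi(s-c(y))\le0$. Thus the convex set of all vectors $s-c(y)$ misses the open convex cone $\{\varphi>0\}$, which contains $\B_+\setminus\{0\}$. Separation gives a strictly positive $p\in\B^*$ with $p\cdot s\le p\cdot c(y)$ for all such $s$. By Lemma \ref{lem:value}, $\int W_p\le p\cdot c(y)$.

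Monotonicity gives $W_p\ge p\cdot(e-f)$, and the right side has integral $p\cdot c(y)$. Hence $W_p=p\cdot(e-f)$ a.e. Put $\pi(y):=p$, and put $\rho(\cdot,y):=W_p/(p\cdot c(y))$ if $c(y)\ne0$ and $\rho(\cdot,y):=1$ otherwise. In both cases $\rho(\cdot,y)\,p\cdot c(y)=W_p$ a.e., so \eqref{eq:budget} holds. If $x\in P(t,y)$, then $x\ne0$ by (A3), and $(1-\delta)x\in P(t,y)$ for some $\delta>0$. Therefore
\begin{equation}\label{eq:strict}
p\cdot e(t)-p\cdot x<p\cdot e(t)-(1-\delta)\,p\cdot x\le W_p(t),
\end{equation}
which proves the claim.

\medskip
Use Claim 3 at $y$, and Claim 2 with Lemma \ref{lem:shares}(ii) at each $z\ne y$. The latter introduces no exceptional agents, so $(f,y)$ is a virtual cost share equilibrium.

\medskip\noindent
(c) $\Longrightarrow$ (a). Fix $A$, $\theta$ and $\eps$. We may delete from $A$ the agents with $e(t)=0$; if the remainder is null, take $S=\emptyset$. Choose a strictly positive $q$ with $q\cdot\ee=1$. Then $\nu(R):=q\cdot e[R]$ is an atomless probability measure, and the functions $\psi:=e/(q\cdot e)$ and $m:=1/(q\cdot e)$ are $\nu$-integrable on $A$. Approximating them by simple functions, we obtain a partition of $A$ into coalitions $A_1,\dots,A_N$ with $\nu(A_j)\le1/2$, vectors $\psi_j$ and numbers $m_j$ such that
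\begin{equation}\label{eq:d}
d:=\sum_j\int_{A_j}|\psi-\psi_j|\,d\nu\ \text{ satisfies }\ q\cdot d\le\frac\eps8,\qquad\sum_j\int_{A_j}|m-m_j|\,d\nu\le\frac\eps2.
\end{equation}
The commodities in which $d$ is small relative to $\ee$ will be split by the partition. The others have little total value, and we use them as the inputs of a project. Choose $\theta'\in(\theta,1)$ with $\theta'\le\theta+\eps/2$, and $\tau\in(0,1)$ with $N\tau\le\eps$. Define
\[
c_j:=(1-\tau)\Big[\big(e[T\setminus A_j]+\theta e[A_j]\big)\wedge\frac d\eps\Big].
\]

\noindent
{\bf Claim 4.} \emph{For each $j$, there is $S_j\subseteq A_j$ with $\nu(S_j)=\theta'\nu(A_j)$ and $e[T\setminus A_j]+e[S_j]\ge c_j$.}

We have $0\le c_j\le(1-\tau)\ee$ and
\[
\Gamma:=\tfrac12\nu(T\setminus A_j)-q\cdot c_j\ge\tfrac14-\tfrac18>0.
\]
Consider $\mathscr E(q,a,c_j)$, where $a:=1/2$ on $T\setminus A_j$ and $a:=1+\Gamma/(\theta'\nu(A_j))$ on $A_j$. Let $\gamma$ equal $\theta$ on $A_j$ and $1$ elsewhere. Then
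\[
\int\gamma e-c_j\ge\tau\int\gamma e\ge\tau\theta\ee,\qquad V(\gamma)=\Gamma\Big(1-\frac\theta{\theta'}\Big)>0.
\]
By Lemma \ref{lem:test}(ii), $(e,y)$ has a positive gap. By (c), some coalition $R$ blocks it. Lemma \ref{lem:test}(i) gives $e[R]\ge c_j$ and
\[
0<V(1_R)\le\Gamma\Big(1-\frac{\nu(R\cap A_j)}{\theta'\nu(A_j)}\Big).
\]
We can thus enlarge $R\cap A_j$ to a set $S_j\subseteq A_j$ with $\nu(S_j)=\theta'\nu(A_j)$. This proves the claim.

\medskip
Put $S:=\bigcup_jS_j$. Since $\int_{A_j}(1_S-\theta')\,d\nu=0$ for each $j$, \eqref{eq:d} yields
\begin{align*}
\mu(S)-\theta'\mu(A)&=\sum_j\int_{A_j}(1_S-\theta')(m-m_j)\,d\nu\le\frac\eps2,\\
e[S]-\theta'e[A]&=\sum_j\int_{A_j}(1_S-\theta')(\psi-\psi_j)\,d\nu\ge-d.
\end{align*}
The first line gives $\mu(S)\le\theta\mu(A)+\eps$. To prove $e[S]\ge\theta e[A]-\eps\ee$, represent $L(\ee+d)$ as $C(\Omega)$ and argue pointwise. At a point where $d\le\eps\ee$, the inequality follows from the second line. At a point where $d>\eps\ee$, the minimum in the definition of each $c_j$ is its first term. There Claim 4 gives $e[S_j]\ge\theta e[A_j]-\tau\ee$ for all $j$, and we sum over $j$. Hence $S$ satisfies \eqref{eq:split}.
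\end{proof}

Recall that $\mu$ is {\bf saturated} if $L^1(\mu|_C)$ is nonseparable for every coalition $C$.

\begin{proposition}\label{prop:suff}
An endowment is splittable in each of the following cases: {\rm (i)} it takes countably many values; {\rm (ii)} $L(\ee)$ is closed in $\B$; {\rm (iii)} $\mu$ is saturated.
\end{proposition}

\begin{proof}
(i) Let $S$ contain the proportion $\theta$ of each level set of $e|_A$.

(ii) Every $e[R]$ belongs to $L(\ee)$. So the image of $e$ in $\B/L(\ee)$ integrates to zero over every measurable set, and $e(t)\in L(\ee)$ a.e. By the open mapping theorem, $\|\cdot\|$ and $\|\cdot\|_{\ee}$ are equivalent on $L(\ee)$. Choose a simple $\psi$ with $\int\|e-\psi\|_{\ee}\le\eps$, and let $S$ contain the proportion $\theta$ of each level set of $\psi|_A$. Then $e[S]-\theta e[A]=\int_A(1_S-\theta)(e-\psi)\ge-\eps\ee$.

(iii) On a saturated space, every $\mu$-continuous vector measure with values in a separable Banach space has convex range (Khan and Sagara (2013)). Since $e$ is essentially separably valued, this applies to $S\mapsto(e[S],\mu(S))$ on $A$.
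\end{proof}

\begin{corollary}\label{cor:exact}
Consider an atomless economy in which $\ee\in{\rm int}\,\B_+$ and at most countably many projects have zero cost. Its core is the set of cost share equilibria.
\end{corollary}

\begin{proof}
One inclusion is Proposition \ref{prop:incore}. Let $(f,y)$ be in the core. Since $L(\ee)=\B$, the endowment is splittable, and Claim 3 above deals with $y$. Let $z\ne y$. By Claim 2, there are $p_n\in\B^*_+$ with $p_n\cdot\ee=1$ and $p_n\cdot s\le p_n\cdot c(z)+1/n$ for every surplus $s$ of a plan for $z$. As $\ee$ is interior, the sequence is bounded and has a weak$^*$ cluster point $p$. Then $p\ge0$, $p\cdot\ee=1$, and $\int W_p\le p\cdot c(z)<1$ by Lemma \ref{lem:value}.

If $p\cdot v=0$ for some $v\in\B_+\setminus\{0\}$, then \eqref{eq:comp} gives $\int W_p=1$. So $p$ is strictly positive, and \eqref{eq:strict} holds for $x\in P(t,z)$. If $c(z)\ne0$, formula \eqref{eq:rho} with $b=c$ gives $\rho(t,z)\,p\cdot c(z)\ge W_p(t)$ for every $t$. If $c(z)=0$, then $W_p=0$ a.e., and we put $\rho(\cdot,z):=1$. Thus \eqref{eq:support} holds outside a countable union of null sets.
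\end{proof}

\begin{remark}\label{rem:virtual}
Without an interior point, the markup may be needed even when all endowments are equal. Let $\B=\ell^1$, $q=(1,1,\dots)$, and $e(t)=\omega:=(2^{-k})_{k\ge1}$ for all $t$. Put $\bar c_k:=\frac34(1-\frac1k)\omega_k$, so that $q\cdot\bar c=\frac34(1-\log2)<\frac38$. Let $a=\frac14$ on a set $T_1$ of measure $\frac12$, and $a=1+4(\frac38-q\cdot\bar c)$ elsewhere. If $e[S]\ge\bar c$, then $\mu(S)\ge\frac34$, so $\mu(S\setminus T_1)\ge\frac14$ and $V(1_S)\le0$. Hence $(e,y)$ is in the core of $\mathscr E(q,a,\bar c)$.

Suppose that it is a cost share equilibrium. Put $p:=\pi(z)\ne0$ and $\lambda:=\inf_kp_k$. Then $W_p=(p\cdot\omega-\lambda a)^+$. With $\gamma=1$ on $T_1$ and $\gamma=\frac12$ elsewhere, Lemma \ref{lem:shares}(i) gives
\[
0\ge\int\gamma(p\cdot\omega-\lambda a)-p\cdot\bar c=(p-\lambda q)\cdot\big(\tfrac34\omega-\bar c\big).
\]
All coordinates of $\frac34\omega-\bar c$ are positive, so $p=\lambda q$ and $\lambda>0$. But then $\int W_p\ge\frac38\lambda>p\cdot\bar c$, a contradiction.
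\end{remark}

\begin{remark}\label{rem:thick}
Splittability can fail even though no group has anything close to a monopoly. Let $T=[0,1]$ with Lebesgue measure, $\B=\ell^r$ with $1\le r<\infty$, and $\omega_k=2^{-k}$. Enumerate as $D_1,D_2,\dots$ the finite unions of dyadic intervals of total length $\frac12$, and put $e(t)_k:=(\frac12+1_{D_k}(t))\omega_k$. Then $\ee=\omega$ and $\frac12\omega\le e(t)\le\frac32\omega$. If $\mu(S)\le\frac12+\eps$, then $\inf_k\mu(S\cap D_k)\le\eps$, so $\inf_ke[S]_k/\omega_k\le\frac14+\frac32\eps$. Thus \eqref{eq:split} fails for $A=T$, $\theta=\frac12$ and $\eps<\frac1{10}$. By Theorem \ref{thm:main}, some test economy with this endowment has a core allocation with a positive gap.
\end{remark}

\subsection{The Size of Blocking Coalitions}

We now show that, outside cases (ii) and (iii) of Proposition \ref{prop:suff}, a typical endowment makes a whole group of agents indispensable. For $\omega\in\B_+\setminus\{0\}$, let $X(\omega)$ be the set of endowments with mean $\omega$. It is a closed subset of $L^1(\mu,\B)$, and hence a complete metric space.

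\begin{theorem}\label{thm:generic}
Suppose that $L(\omega)$ is not closed in $\B$, and let $C$ be a coalition such that $L^1(\mu|_C)$ is separable. There is a dense $G_\delta$ set of endowments $e\in X(\omega)$ with the following property: if $e[S]\ge\theta\omega$ for some $\theta>0$, then $\mu(C\setminus S)=0$. None of these endowments is splittable.
\end{theorem}

\begin{proof}
For a coalition $D$ and $n\ge1$, let $U(D,n)$ consist of those $e\in X(\omega)$ for which some $p\in\B^*_+$ satisfies
\[
p\cdot\omega=1\qquad\text{and}\qquad\int\Big|p\cdot e-\frac{1_D}{\mu(D)}\Big|<\frac1n.
\]
This set is open.

\medskip\noindent
{\bf Step I:} \emph{$U(D,n)$ is dense.} Conditional expectations on finite partitions show that the simple endowments are dense in $X(\omega)$. Let $e$ be simple. Then $e\le M\omega$ a.e.\ for some $M$. Identify $L(\omega)$ with $C(\Omega)$ and $\omega$ with $1$, and take products in $C(\Omega)$. Since $L(\omega)$ is not closed, its two norms are not equivalent. So there is $v_0\in C(\Omega)$ with $0\le v_0\le1$, $\max v_0=1$ and $\|v_0\|$ as small as we wish. Put $v:=(2v_0)\wedge1$ and $w:=(2v_0-1)^+$. Then $0\le w\le1$, $w\ne0$ and $vw=w$. The simple function
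\[
e'(t):=(1-v)e(t)+\frac{1_D(t)}{\mu(D)}\,v
\]
belongs to $X(\omega)$, and $\|e'(t)-e(t)\|\le2(M+1/\mu(D))\|v_0\|$ a.e.

Let $q$ be strictly positive. On $L(\omega)$, the linear functional $x\mapsto q\cdot(wx)/(q\cdot w)$ is dominated by the continuous sublinear functional $x\mapsto q\cdot x^+/(q\cdot w)$. A Hahn--Banach extension $p$ to $\B$ with the same bound is positive and continuous. It satisfies $p\cdot\omega=1$ and $p\cdot e'=1_D/\mu(D)$. Thus $e'\in U(D,n)$.

\medskip\noindent
{\bf Step II:} Choose a countable family of coalitions $D\subseteq C$ that is dense in the measure algebra of $C$. By Baire's theorem, the intersection of the corresponding sets $U(D,n)$ is a dense $G_\delta$. Let $e$ belong to it, let $\theta>0$, and suppose that $\mu(C\setminus S)>0$. Choose $D$ so close to $C\setminus S$ that $\mu(D\cap S)<\theta\mu(D)/2$, and choose $n>2/\theta$. The corresponding $p$ satisfies
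\[
p\cdot e[S]\le\frac1n+\frac{\mu(D\cap S)}{\mu(D)}<\theta=p\cdot(\theta\omega).
\]
So $e[S]\ge\theta\omega$ is impossible.

Finally, if $e$ were splittable, there would be $S_0\subseteq C$ with $\mu(S_0)<\mu(C)$ and $e[S_0]\ge\frac12e[C]-\frac14\omega$. Then $S:=S_0\cup(T\setminus C)$ would satisfy $e[S]\ge\frac14\omega$ and $\mu(C\setminus S)>0$, which we have just excluded.
\end{proof}

\begin{corollary}\label{cor:spaces}
Fix an atomless space of agents and $\omega\in\B_+\setminus\{0\}$. The core equals the set of virtual cost share equilibria in every economy with mean endowment $\omega$ if and only if $L(\omega)$ is closed or $\mu$ is saturated. If neither condition holds, then for each endowment in a dense $G_\delta$ subset of $X(\omega)$ the equality fails in some test economy.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main}, Proposition \ref{prop:suff} and Theorem \ref{thm:generic}.
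\end{proof}

\begin{corollary}\label{cor:grand}
Let $T=[0,1]$ with Lebesgue measure, and suppose that $L(\omega)$ is not closed. For each $e$ in a dense $G_\delta$ subset of $X(\omega)$, the following holds in every economy with endowment $e$ in which each $c(z)$ dominates some positive multiple of $\omega$. Only coalitions of full measure can block, and the core is the set of all Pareto optimal allocations. The same is true of the $\sigma$-core if $\sigma(S,z)>0$ for all coalitions $S$ and projects $z$.
\end{corollary}

\begin{proof}
Under either veto, a blocking coalition owns at least a positive multiple of $\omega$. Apply Theorem \ref{thm:generic} with $C=T$.
\end{proof}

This contrasts with the theorem of Vind (1972) and its extension by Bhowmik (2025) to equal treatment economies, where an allocation outside the $\sigma$-core is blocked by coalitions of every size. In the setting of Corollary \ref{cor:grand}, endowments with finitely many values are dense and splittable, yet the splittable endowments form a meager set.

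\section{Convergence in Finite Economies}\label{sec:fin}

In this section $\B=\ell^r$ with $1\le r<\infty$. Let $e_1,e_2,\dots$ be independent random elements of $\B_+$ with a common law $Q$ and mean $\omega$. We assume that every coordinate $\omega_k$ is positive, and that $e_i\le K\omega$ for a constant $K\ge1$. Fix strictly positive $\alpha\le\beta$ in $\B^*$, scaled so that $\beta\cdot\omega=1$.

For each $n$, let $T=\{1,\dots,n\}$ with uniform weights and $e(i)=e_i$. The mean endowment $\ee_n:=\frac1n\sum_{i\le n}e_i$ is almost surely nonzero for large $n$. Consider all economies with these endowments that satisfy (A2) with the given $\alpha$ and $\beta$. Let $\Delta_n$ be the supremum of the gaps of their core allocations. Thus projects, costs and preferences may all depend on $n$ and on the sample.

\begin{definition}
The commodities form a {\bf Glivenko--Cantelli class} if
\[
\|\ee_n-\omega\|_\omega=\sup_k\Big|\frac1n\sum_{i\le n}\frac{e_{ik}}{\omega_k}-1\Big|\longrightarrow0\quad\text{almost surely}.
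\]
\end{definition}

We use the following result of Talagrand (1987, 1996), stated for countable classes.

\begin{lemma}\label{lem:tal}
Let $(\psi_k)$ be a uniformly bounded sequence of measurable functions on a probability space with measure $Q$. Suppose that the strong law of large numbers does not hold uniformly in $k$. Then there are a measurable set $A$ with $Q(A)>0$ and numbers $\kappa_0<\kappa_1$ such that, for every $n$, $Q^n$-almost every $(x_1,\dots,x_n)\in A^n$ is {\bf shattered}: for each $J\subseteq\{1,\dots,n\}$ there is a $k$ with $\psi_k(x_i)\le\kappa_0$ for $i\in J$ and $\psi_k(x_i)\ge\kappa_1$ for $i\notin J$.
\end{lemma}

\begin{theorem}\label{thm:finite}
Under the assumptions of this section, the following statements hold.
\begin{itemize}
\item[{\rm (i)}] If the commodities form a Glivenko--Cantelli class, then $\Delta_n\to0$ almost surely.
\item[{\rm (ii)}] Otherwise there is a constant $\eps_0>0$ such that, almost surely, $\Delta_n\ge\eps_0$ for all large $n$. This bound holds already among test economies.
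\end{itemize}
\end{theorem}

\begin{proof}
(i) We turn a plan into a coalition by independent randomized rounding. Let $\chi_1,\chi_2,\dots$ be independent uniform random signs, independent of the sample, and put
\[
R_n:=\E_\chi\Big\|\frac1n\sum_{i\le n}\chi_ie_i\Big\|_\omega.
\]
The standard symmetrization inequality gives $\E R_n\le2\,\E\|\ee_n-\omega\|_\omega+n^{-1/2}$, which tends to zero by bounded convergence. Changing one $e_i$ changes $R_n$ by at most $K/n$. By the inequality of McDiarmid (1989), the probability that $R_n\ge\E R_n+\delta$ is at most $\exp(-2n\delta^2/K^2)$. Hence $R_n\to0$ almost surely. Fix a realization for which $R_n\to0$ and $\|\ee_n-\omega\|_\omega\to0$.

Let $\eps>0$. Choose $\delta\in(0,1)$, then $M$ and $m$, so that
\[
\Big(\frac\eps2-6\delta\Big)\alpha\cdot\omega>6\delta,\qquad M=\frac{K(K+1)}\delta,\qquad K\sum_{k>m}\beta_k\omega_k\le\delta.
\]
We show that $\Delta_n\le\eps$ whenever $\ee_n\ge\omega/2$ and $R_n+mM/\sqrt n\le\delta$. Suppose instead that some core allocation has a gap larger than $\eps$.

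\medskip\noindent
{\bf Step I:} \emph{A plan with bounded demands.} By Lemma \ref{lem:shares}(ii), there is a project $z$ for which the hypothesis of Lemma \ref{lem:dual} holds with $b=c(z)+\eps\ee_n$. Take a plan and a vector $\zeta$ as in that lemma. The total demand $G:=\sum_j\int\gamma_jg_j=\int\gamma e-s$ is at most $K\omega+\zeta$, so $\beta\cdot G\le K+1$.

Reset $\gamma_j(i)$ to zero whenever $\beta\cdot g_j(i)>M$. This lowers $\int\gamma$ by at most $(K+1)/M$. It therefore lowers $\int\gamma e$ and $s$ by at most $\delta\omega$, and it does not raise $G$. Keeping the same notation for the new plan, we have
\begin{equation}\label{eq:plan}
\int\gamma e\ge c(z)+\Big(\frac\eps2-\delta\Big)\omega,\qquad s\ge c(z)+\Big(\frac\eps2-\delta\Big)\omega-\zeta,\qquad G\le K\omega+\zeta.
\end{equation}

\noindent
{\bf Step II:} \emph{Rounding.} Independently for each $i$, put $i$ in $S$ with the bundle $g(i):=g_j(i)$ with probability $\gamma_j(i)$, and leave $i$ out with probability $1-\gamma(i)$. Expectations now refer to this lottery. Define
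\[
F:=e[S]-\int\gamma e,\qquad H:=\int_Sg-G.
\]
Let $S'$ be an independent copy of $S$. Jensen's inequality, symmetry, and Jensen's inequality again give
\[
\E\|F\|_\omega\le\E\big\|e[S]-e[S']\big\|_\omega=\E\,\E_\chi\Big\|\frac1n\sum_{i\in S\triangle S'}\chi_ie_i\Big\|_\omega\le R_n.
\]
Each $\beta_kH_k$ is a centered average of $n$ independent variables with values in $[0,M]$, so $\E|\beta_kH_k|\le M/\sqrt n$. Also $\E|H_k|\le2G_k$. Using the first bound for $k\le m$ and the second for $k>m$, we obtain
\[
\E\,\beta\cdot|H|\le\frac{mM}{\sqrt n}+2\sum_{k>m}\beta_k(K\omega_k+\zeta_k)\le\frac{mM}{\sqrt n}+4\delta.
\]
So some outcome has $\|F\|_\omega+\beta\cdot|H|\le5\delta$. For this outcome, \eqref{eq:plan} gives $e[S]\ge c(z)+(\eps/2-6\delta)\omega$. In particular, $S$ is a coalition and $e[S]\ge c(z)$. Since $\int_S(e-g)=s+F-H$, we also have
\[
\varphi\Big(\int_S(e-g)-c(z)\Big)\ge\Big(\frac\eps2-6\delta\Big)\alpha\cdot\omega-\beta\cdot\zeta-\beta\cdot|H|>0.
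\]
By Lemma \ref{lem:block}, $S$ blocks. This contradiction proves (i).

\medskip
(ii) Apply Lemma \ref{lem:tal} to $\psi_k(x):=x_k/\omega_k$ on $[0,K\omega]$. Since $0\le\psi_k\le K$, we have $0\le\kappa_0<\kappa_1\le K$. Almost surely, $\beta\cdot\ee_n\to1$, the set $I:=\{i:e_i\in A\}$ has density $Q(A)$, and every finite subfamily of $(e_i)_{i\in I}$ is shattered. Fix such a realization. A pattern of low and high values on a finite subset of $I$ has arbitrarily many extensions to larger finite subsets of $I$, and distinct extensions require distinct commodities. So each pattern is realized by infinitely many $k$. Note also that $e_i\ne0$ for $i\in I$.

Choose $\theta\in(\frac12,1)$ with $\kappa:=\frac12(\kappa_1(1-\theta)-\kappa_0\theta)>0$. Put
\[
\lambda:=\min\Big\{\frac{Q(A)}2,\frac1{4K}\Big\},\qquad\tau:=\frac{\lambda\kappa}{4K}\in(0,1),
\]
and choose $m$ with $K\sum_{k>m}\beta_k\omega_k\le\frac18$. These constants do not depend on the realization. For large $n$, we have $\beta\cdot\ee_n\ge\frac34$, and there is $A_n\subseteq I\cap\{1,\dots,n\}$ with $\lambda/2\le\mu(A_n)\le\lambda$. Let $\gamma$ equal $\frac12$ on $A_n$ and $1$ elsewhere. Define
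\[
\bar c_k:=0\ \text{ for }k\le m,\qquad\bar c_k:=(1-\tau)\Big(\int\gamma e\Big)_k\ \text{ for }k>m.
\]
Then $\bar c\le(1-\tau)\ee_n$, $\beta\cdot\bar c\le\frac18$ and $\beta\cdot e[A_n]\le\frac14$. Therefore
\[
\Gamma:=\tfrac12\,\beta\cdot e[T\setminus A_n]-\beta\cdot\bar c\ge\tfrac18.
\]
Consider $\mathscr E(\beta,a,\bar c)$, where $a:=\frac12$ outside $A_n$ and $a(i):=1+\Gamma/(\theta\mu(A_n)\,\beta\cdot e_i)$ for $i\in A_n$.

\medskip\noindent
{\bf Claim 1.} \emph{The allocation $(e,y)$ is in the core.}

Suppose that $S$ blocks it. By Lemma \ref{lem:test}(i), $e[S]\ge\bar c$ and
\[
0<V(1_S)\le\Gamma\Big(1-\frac{\mu(S\cap A_n)}{\theta\mu(A_n)}\Big).
\]
Hence $\mu(S\cap A_n)<\theta\mu(A_n)$. Choose $k>m$ such that $e_{ik}\le\kappa_0\omega_k$ on $S\cap A_n$ and $e_{ik}\ge\kappa_1\omega_k$ on $A_n\setminus S$. Then
\[
\Big(e[S]-\int\gamma e\Big)_k\le\tfrac12\big(e[S\cap A_n]-e[A_n\setminus S]\big)_k\le-\kappa\mu(A_n)\omega_k\le-2\tau K\omega_k.
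\]
On the other hand, $(\bar c-\int\gamma e)_k\ge-\tau K\omega_k$. Thus $e[S]_k<\bar c_k$, a contradiction.

\medskip\noindent
{\bf Claim 2.} \emph{The gap of $(e,y)$ is at least $\eps_0:=\min\big\{\frac\tau2,\frac1{16K}\big(1-\frac1{2\theta}\big)\big\}$.}

We have $\int\gamma e-\bar c\ge\tau\int\gamma e\ge\eps_0\ee_n$ and
\[
V(\gamma)=\Gamma\Big(1-\frac1{2\theta}\Big)>\eps_0K\ge\eps_0\,\beta\cdot\ee_n.
\]
Lemma \ref{lem:test}(ii) now gives the claim, and (ii) follows.
\end{proof}

\begin{remark}
Both cases arise in familiar models. Read $k$ as a date and $e_{ik}/\omega_k$ as relative income. If relative income at each date is a nondecreasing function of one real characteristic of the agent, then the classical Glivenko--Cantelli theorem, applied to the level sets of these functions, puts us in case (i). If instead relative incomes are bounded, nondegenerate and i.i.d.\ across dates, choose $\kappa_0<1$ such that they fall below $\kappa_0$ with positive probability. For every $n$, almost surely there is a date at which all $n$ agents fall below $\kappa_0$. We are then in case (ii).
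\end{remark}

\begin{remark}
The failure in (ii) is caused by the cost of public projects. If the supremum defining $\Delta_n$ is restricted to economies with $c=0$, it tends to zero almost surely for every law $Q$ considered in this section. Indeed, $e[S]\ge c(z)$ is then automatic, and Steps I and II, with $\eps\ee_n$ kept in place of $\eps\omega/2$, give
\[
\varphi\Big(\int_S(e-g)\Big)\ge\eps\,\alpha\cdot\ee_n-2\delta-\beta\cdot|F|-\beta\cdot|H|.
\]
Here $\alpha\cdot\ee_n\to\alpha\cdot\omega$ almost surely, the bound on $\E\,\beta\cdot|H|$ is unchanged, and coordinatewise variances give $\E\,\beta\cdot|F|\le K/\sqrt n$. For small $\delta$ and large $n$, the right side is therefore positive for some outcome, and Lemma \ref{lem:block} applies.
\end{remark}

\section{Appendix}\label{sec:app}

An integrable $g:T\to\B_+$ is an a.e.\ limit of simple $\B_+$-valued functions. By (A1), $t\mapsto u_t(g(t),z)$ is therefore measurable, and so is the set $\{t:g(t)\in P(t,z)\}$.

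\medskip\noindent
{\bf Proof of Lemma \ref{lem:value}:} We first find a countable set $D\subseteq\B_+$ such that, for every $t$, the supremum defining $W_p(t)$ may be restricted to $D\cap P(t,z)$. If $\B$ is separable, any countable dense subset of $\B_+$ will do, because $P(t,z)$ is relatively open. Otherwise, consider one of the countably many orderings in (A5) and a rational $\lambda>0$. In $\{x\in\B_+:p\cdot x<\lambda\}$, select a best element if there is one, and a sequence along which a representing utility tends to its supremum if there is none. Let $D$ consist of all selected elements. If $x\in P(t,z)$ and $p\cdot x<\lambda$, then some $x'\in D$ with $p\cdot x'<\lambda$ is at least as good as $x$ for agent $t$ under $z$. So $D$ has the required property.

Write $D=\{x_1,x_2,\dots\}$. The measurable functions
\[
W^N(t):=\max_{j\le N}\ (p\cdot e(t)-p\cdot x_j)^+\,1_{P(t,z)}(x_j)
\]
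increase to $W_p\le p\cdot e$. Let $g_j\equiv x_j$, and let $\gamma_j$ be the indicator of the set where $W^N>0$ and $j$ is the first maximizer. This plan has $p\cdot s=\int W^N$, which tends to $\int W_p$. Conversely, every plan satisfies $p\cdot s\le\int\gamma W_p\le\int W_p$.\qed

\medskip\noindent
{\bf Proof of Lemma \ref{lem:dual}:} Let $Z$ be the convex set of surpluses; it contains $0$. If $b$ were outside the closure of $Z-\B_+$, strict separation would give $p\in\B^*$ with $\sup p\cdot(Z-\B_+)<p\cdot b$. Such a $p$ is positive, and Lemma \ref{lem:value} would give $\int W_p<p\cdot b$. Hence there are plans with weights $\gamma^n$ and surpluses $s_n\ge b-\zeta_n$, where $\zeta_n\in\B_+$ and $\|\zeta_n\|\to0$.

A subsequence of $(\gamma^n)$ converges weakly in $L^2(\mu)$. By Mazur's lemma, after taking convex combinations of tails and a further subsequence, we may assume that $\gamma^n$ converges a.e.\ to some $\gamma^*:T\to[0,1]$. Since $\int\gamma^ne\ge s_n\ge b-\zeta_n$, dominated convergence gives $\int\gamma^*e\ge b$.

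Append to the $n$th plan the pair $((\gamma^*-\gamma^n)^+,h)$, with $h$ as in (A3). The new weight $\gamma=\gamma^*\vee\gamma^n$ is at most one and satisfies $\int\gamma e\ge b$. The new surplus is at least $b-\zeta$, where $\zeta:=\zeta_n+\int(\gamma^*-\gamma^n)^+h$. This vector tends to zero as $n\to\infty$.\qed

\medskip\noindent
{\bf Proof of Lemma \ref{lem:block}:} Take simple $\B_+$-valued functions converging to $g$ a.e., and replace $g(t)$ by the first of their values that lies in $P(t,z)$ and within $\delta$ of $g(t)$. For small $\delta$, the hypotheses still hold. So we may assume that $g$ has a constant value $x_n$ on each member $S_n$ of a finite or countable partition of $S$ into coalitions, up to a null set.

Put $\xi:=\int_S(e-g)-c(z)$. Since $\varphi(\xi)>0$, we have $\alpha\cdot\xi^+>0$. Since $e[S]\ge c(z)$, we have $\xi^-\le\int_Sg$. Let $G_0:=0$ and $G_n:=\sum_{i\le n}\mu(S_i)x_i$, and define
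\[
w_n:=\frac{\xi^-\wedge G_n-\xi^-\wedge G_{n-1}}{\mu(S_n)},\qquad v_n:=\Big(\beta\cdot w_n+\frac{\varphi(\xi)}{\mu(S)}\Big)\frac{\xi^+}{\alpha\cdot\xi^+}.
\]
Then $0\le w_n\le x_n$ and $\alpha\cdot v_n>\beta\cdot w_n$. Moreover, $\sum_n\mu(S_n)w_n=\xi^-$ and $\sum_n\mu(S_n)v_n=\xi^+$. Let $g':=x_n-w_n+v_n$ on $S_n$. This function is integrable, and $g'(t)\in P(t,z)$ a.e.\ on $S$ by (A2). Finally, $\int_Sg'=\int_Sg+\xi=e[S]-c(z)$. Hence $S$ blocks via $(g',z)$.\qed

\end{document}
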